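# THE CRITICAL KL WEIGHT OF POPULATION-RELATIVE RLHF: SHARP THRESHOLDS IN THE POPULATION SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Population-relative RLHF scores a response against $N$ references drawn from the policy itself. Its bi-level objective presupposes a unique equilibrium policy. We ask how much KL regularization this requires as $N$ grows. For rewards in $[0,1]$, we find the exact worst-case threshold for every $N$; it is asymptotic to $\sqrt{N/2\pi}$. For the marginal Vendi score, which the framework uses to reward diversity in creative writing, the threshold is $(\log N-\log\log N)/e+O(1)$. We also determine the threshold, with its leading constant, for Vendi scores of every order $q\in(0,\infty)$. These results expose a conflict at order one. Above the threshold, the diversity reward changes the odds of two responses by a factor of at most $e^{e+o(1)}$. At any fixed KL weight, a large population can leave training at a collapsed equilibrium even though a diverse one exists.

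## 1 INTRODUCTION

In ordinary KL-regularized RLHF, a reward determines one optimal policy at every positive KL weight $\tau$. Population-relative RLHF (Anonymous, 2026) makes the reward depend on $N$ further samples from the policy, so that novelty can be rewarded. The policy then solves a fixed-point equation. That work takes $\tau$ large enough for the solution to be unique, and builds its objective, hypergradient and convergence theorem on this premise. It also reports that larger populations improve the quality–diversity trade-off.

These two choices interact. More references make the reward more sensitive to the policy, which may call for more regularization, which in turn weakens the diversity reward. We therefore ask: *how much KL regularization does a population of size $N$ cost?*

The usual contraction argument gives a sufficient condition linear in $N$. One might instead expect the cost to be zero for a diversity reward, since responses that repel each other should not sustain several equilibria. Neither describes the Vendi score. Earlier work is discussed in Appendix A.

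**Main Contributions**

- We compute the worst-case uniqueness threshold for bounded rewards exactly, for every $N$ (Theorem 1).
- We find the sharp asymptotic threshold of the marginal Vendi reward at every order $q\in(0,\infty)$ (Theorem 2). It is bounded for $q<1$, logarithmic for $q=1$, and polynomial for $q>1$. The upper bounds hold for all embeddings in all dimensions.
- At order one, we show that guaranteeing uniqueness caps the effect of the reward (Corollary 1), and that forgoing the guarantee can trap training (Theorem 3).

## 2 FORMULATION

### 2.1 Equilibria and the Critical Weight

Fix a prompt and a finite response set $\mathcal Y$, and put $n=N+1$. A reward $R(y\mid \boldsymbol z)$, with $\boldsymbol z\in\mathcal Y^N$, has mean $r(y\mid\pi)=\mathbb E_{\boldsymbol z\sim\pi^{\otimes N}}R(y\mid\boldsymbol z)$. Given a full-support anchor $\pi_{\rm KL}$, a policy is an *equilibrium* if it is its own KL-regularized best response:

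$$\pi(y)\ \propto\ \pi_{\rm KL}(y)\exp\big(r(y\mid\pi)/\tau\big).\tag{1}$$

A solution exists by Brouwer's theorem. We define the *critical weight*

$$\tau_c(R)\triangleq\sup\{\tau>0:\ (1)\text{ has more than one solution for some anchor}\},$$

with $\sup\emptyset=0$. A quality score $c(y)$ can be absorbed into the anchor. Hence $\tau_c(c+\delta R)=\delta\,\tau_c(R)$ for $\delta>0$, and it suffices to study the diversity term.

### 2.2 Marginal Vendi Rewards

A reward is *marginal* if $R(y\mid\boldsymbol z)=D(y,\boldsymbol z)-D'(\boldsymbol z)$, where $D$ is symmetric in its $n$ arguments. The term $D'$ does not affect (1).

Embed each response as a real unit vector, and let $G$ be the Gram matrix of $n$ responses. The Vendi scores (Friedman & Dieng, 2023; Pasarkar & Dieng, 2024) are

$$V_1=\exp\Big(-\operatorname{tr}\frac Gn\log\frac Gn\Big),\qquad V_q=\big(\operatorname{tr}(G/n)^q\big)^{1/(1-q)}\quad(q\neq1).$$

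They take values in $[1,n]$. Let $\tau_q(N)$ be the supremum of $\tau_c(R)$ for $D=V_q$, over all finite response sets and all embeddings.

## 3 CURVATURE CRITERION

Marginal rewards define potential games, which turns the threshold into a curvature.

**Lemma 1 (Curvature)** *For a marginal reward, $\tau_c(R)=\sup Q(\pi,h)$, where*

$$Q(\pi,h)\triangleq N\,\mathbb E_{z_1,\dots,z_n\overset{\rm iid}\sim\pi}\big[h(z_1)h(z_2)D(z_1,\dots,z_n)\big].$$

*The supremum is over full-support $\pi$ and functions $h$ with $\mathbb E_\pi h=0$ and $\mathbb E_\pi h^2\le1$. Every positive $\tau<\tau_c(R)$ admits an anchor with several equilibria.*

### 3.1 Instantiation to a Single Cliché

All our Vendi lower bounds come from one example. Let $\mathcal Y=\{0,1,\dots,M\}$ have orthonormal embeddings. The policy $\pi_a$ gives mass $a$ to response $0$, the *cliché*, and spreads the rest uniformly. A sample with $t$ clichés and no other repetition has score

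$$v(t)=ne^{-t\log t/n}\quad(q=1),\qquad v(t)=n\Big(1+\frac{t^q-t}{n}\Big)^{1/(1-q)}\quad(q\ne1).$$

Take $h=(\mathbf 1_{y=0}-a)/\sqrt{a(1-a)}$ and let $M\to\infty$, so that other repetitions have vanishing probability. Lemma 1 gives

$$\tau_q(N)\ \ge\ Na(1-a)\,\mathbb E\big[v(B+2)-2v(B+1)+v(B)\big],\qquad B\sim{\rm Bin}(N-1,a).\tag{2}$$

The right side can be positive for a simple reason. A population with many clichés already has a low score, so one more cliché costs little. The penalty on a response can thus weaken as the response becomes more common.

## 4 THRESHOLD ANALYSIS

We begin with arbitrary bounded rewards, which include bounded learned reward models. Define

$$\mu_N\triangleq\max_{a\in[0,1]}\mathbb E\,|{\rm Bin}(N,a)-Na|.$$

**Theorem 1** *For every $N\ge1$, the maximum of $\tau_c(R)$ over all finite response sets and rewards in $[0,1]$ equals $\mu_N$. Moreover, $\mu_N\le\sqrt N/2$ and $\mu_N\sim\sqrt{N/2\pi}$. For $\tau>\mu_N$, iterating (1) contracts the largest error in log-odds by the factor $\mu_N/\tau$.*

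The next theorem is our main result.

**Theorem 2** *Fix $q\in(0,\infty)$. As $N\to\infty$,*

$$\tau_q(N)=\begin{cases}\dfrac{q^{1/(1-q)}}{1-q}+o(1),&0<q<1,\\[3mm]\dfrac{\log N-\log\log N}{e}+O(1),&q=1,\\[3mm](c_q+o(1))\,N^{1-1/q},&q>1,\end{cases}$$

*where*

$$c_q=\max_{w>0}\ \frac{w^{1-1/q}}{(1+w)^{q/(q-1)}}\Big(\frac{q^3}{(q-1)^2}\cdot\frac{w}{1+w}-q\Big)>0.$$

Thus no embedding geometry is asymptotically worse than a single cliché. The difficulty lies in the upper bounds. The dimension is unrestricted, so the sample covariance cannot be replaced by its mean. We work instead with the exact effect of deleting one or two responses from a Gram matrix.

## 5 CONSEQUENCES

### 5.1 Above the Threshold

**Corollary 1** *Let $R$ be the marginal Vendi reward of order one, and suppose $\tau\ge\delta\,\tau_1(N)$. Let $\pi$ be an equilibrium for $c+\delta R$, and let $\pi^\circ\propto\pi_{\rm KL}e^{c/\tau}$ be the policy without the diversity reward. Then, for all $y,y'$,*

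$$\frac{\pi(y)}{\pi(y')}\le e^{e+o(1)}\,\frac{\pi^\circ(y)}{\pi^\circ(y')}.$$

Here $e^e\approx15.2$. Rescaling the score does not change this constant.

### 5.2 Below the Threshold

**Theorem 3** *Fix $\tau>0$, $a_0\in(0,1)$ and $0<\epsilon<\min(a_0,1-a_0)$. Consider the example of Section 3.1 with $q=1$ and anchor $\pi_{a_0}$. For all large $N$, and then all large $M$, there are at least three equilibria of the form $\pi_a$. One has $a<1/\log^2n$. However, the natural policy gradient flow on softmax logits,*

$$\dot\theta_y=r(y\mid\pi_\theta)-\tau\log\big(\pi_\theta(y)/\pi_{\rm KL}(y)\big),$$

*started at the anchor, converges to an equilibrium with $|a-a_0|<\epsilon$.*

### 5.3 The Experimental Rewards

Multiple equilibria already occur for small populations. Evaluating (2) at $N=8$ and $a=1/2$ gives $\tau_1(8)>0.31$. At that size, the values $\tau=0.1$ and $\delta=0.75$ used by Anonymous (2026) lie below the worst-case threshold of the unnormalized marginal score. This does not show that their runs had several equilibria: our example chooses the anchor and uses a high-dimensional embedding.

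The Jaccard reward of that paper has $\tau_c=0$. This follows from Lemma 1, because Jaccard similarity is a positive semidefinite kernel (Gower, 1971).

By Lemmas 1 and 3, the choice $D=n\log V_1$ also has $\tau_c=0$. Given a population, it ranks candidates exactly as $V_1$ does. Noiseless preference labels therefore cannot distinguish a reward that always has one equilibrium from a reward subject to Theorem 3.

## REFERENCES

Anonymous. Population-relative RLHF for LLM output diversity: A bi-level optimization approach. Submitted to ICLR 2027, 2026.

K. Audenaert, F. Hiai, and D. Petz. Strongly subadditive functions. *Acta Math. Hungar.*, 2010.

J. Bilmes, G. Bhatt, and A. Das. How much is a dataset worth? Scaling laws, the Vendi score, and matrix spectral functions. arXiv:2605.29448, 2026.

K. Cui and H. Koeppl. Approximately solving mean field games via entropy-regularized deep reinforcement learning. *AISTATS*, 2021.

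S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. *STOC*, 2011.

F. Farnia, M. Jalali, and A. Ospanov. Exposing diversity bias in deep generative models. arXiv:2602.14682, 2026.

S. Friedland and S. Gaubert. Submodular spectral functions of principal submatrices of a Hermitian matrix. *Linear Algebra Appl.*, 2013.

D. Friedman and A. B. Dieng. The Vendi score: A diversity evaluation metric for machine learning. *TMLR*, 2023.

J. C. Gower. A general coefficient of similarity and some of its properties. *Biometrics*, 1971.

J. Hofbauer and W. H. Sandholm. Evolution in games with randomly disturbed payoffs. *J. Econ. Theory*, 2007.

R. McKelvey and T. Palfrey. Quantal response equilibria for normal form games. *Games Econ. Behav.*, 1995.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

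M. Osawa. Sampling logit equilibrium and endogenous payoff distortion. arXiv:2603.09539, 2026.

A. Ospanov and F. Farnia. Do Vendi scores converge with finite samples? arXiv:2410.21719, 2024.

A. Pasarkar and A. B. Dieng. Cousins of the Vendi score. *AISTATS*, 2024.

T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.

Y. Xie, Z. Zhou, C. Cao, B. Liu, and B. Han. DICE: Entropy-regularized equilibrium selection for stable multi-agent LLM coordination. arXiv:2606.08068, 2026.

B. Yardim, S. Cayci, M. Geist, and N. He. Policy mirror ascent for efficient and independent learning in mean field games. *ICML*, 2023.

# Appendix

## A RELATED WORK

**Uniqueness of Regularized Equilibria.** Equation (1) is a symmetric logit equilibrium (McKelvey & Palfrey, 1995). Uniqueness is usually proved by making the regularization dominate a Lipschitz constant (Cui & Koeppl, 2021; Yardim et al., 2023; Xie et al., 2026). Applied one reference at a time, that method requires $\tau>N/2$ in Theorem 1. Wang (2026) obtains sharp spectral conditions for affine feedback, whereas our feedback has degree $N$. Osawa (2026) averages logit responses over samples, which gives a different fixed-point equation.

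The potential behind Lemma 1 is standard (Hofbauer & Sandholm, 2007). Theorem 1 adapts the argument that majority maximizes total influence among monotone Boolean functions (O'Donnell, 2014).

**Spectral Diversity Scores.** Bilmes et al. (2026) show that the log-Vendi score is submodular, using results of Audenaert et al. (2010) and Friedland & Gaubert (2013). We borrow the method of integral representations from this line of work. Deducing concavity of an expected set function from its second differences goes back at least to Dughmi et al. (2011). Lemmas 1, 2 and 3(a) are tools of these familiar kinds, and we claim no novelty for them.

Farnia et al. (2026) use the concavity of the von Neumann entropy of a distribution, and Ospanov & Farnia (2024) study the gap between sample and distributional Vendi scores. We know of no earlier determination of the curvature, or of the equilibrium threshold, of the finite-sample Vendi score itself.

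## B NOTATION AND SUPPORTING LEMMAS

All $o(\cdot)$ and $O(\cdot)$ terms refer to $N\to\infty$ with $q$ fixed. They are uniform in the embedding, in $\pi$ and $h$, and in the sample. Constants $C$ depend only on $q$. We write $\ell=\log n$ and $h_i=h(z_i)$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum, which bounds the operator norm of a symmetric matrix.

The sampled embeddings are $x_1,\dots,x_n$. Their Gram matrix $G$ has eigenvalues $\lambda_a$, orthonormal eigenvectors $e_a$, and largest eigenvalue $\Lambda\in[1,n]$. Since $G_{ii}=1$, both $(e_a(i)^2)_a$ and $(\lambda_ae_a(i)^2)_a$ are probability vectors. Put

$$S=\operatorname{tr}G^q,\qquad T=\operatorname{tr}G\log G.$$

Let $G_{-i}$ and $G_{-ij}$ be the principal submatrices with those indices deleted. For a function $F$ of Gram matrices, define

$$\partial_iF=F(G)-F(G_{-i}),\qquad \partial_{ij}F=F(G)-F(G_{-i})-F(G_{-j})+F(G_{-ij})\quad(i\neq j).$$

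We have

$$V_1=\phi(T),\quad\phi(t)=ne^{-t/n};\qquad V_q=\phi(S),\quad\phi(t)=n(t/n)^{1/(1-q)}\quad(q\ne1).$$

In $\partial_{ij}V_q$ we keep the *same* function $\phi$ on the submatrices. Terms that omit $z_1$ or $z_2$ contribute nothing to $Q$, because $\mathbb Eh=0$. Therefore

$$Q=N\,\mathbb E[h_1h_2\,\partial_{12}V_q]=\frac1n\,\mathbb E\sum_{i\ne j}h_ih_j\,\partial_{ij}V_q.\tag{3}$$

The following lemmas are proved in Appendix E.

**Lemma 2** *Every Gram matrix of unit vectors satisfies*

$$\begin{aligned}
&q(G^q)_{ii}\le\partial_iS\le1&&(q<1),\\
&1\le\partial_iS\le q(G^q)_{ii}\le q\Lambda^{q-1}&&(q>1),\\
&0\le\partial_iT\le(G+G\log G)_{ii}\le1+\log\Lambda.
\end{aligned}$$

**Lemma 3** *Let $0<q<1$.*

*(a) For fixed $z_3,\dots,z_n$, both $\partial_{12}T$ and $-\partial_{12}S$ are nonnegative, positive semidefinite kernels in $(z_1,z_2)$.*

*(b) $\mathbb E|\partial_{12}S|=o(1)$.*

**Lemma 4** *Let $q>1$ and $\varepsilon=\min(1,q-1)/2$. Put $\gamma_i=q(G^q)_{ii}$, $K_{ij}=\partial_{ij}S$ and $K_{ii}=0$. There is a real symmetric matrix $H$ such that*

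$$\max_i|\partial_iS-\gamma_i|+\|K-H\|_\infty\le C\Lambda^{q-1-\varepsilon},\qquad\|K\|_\infty\le C\Lambda^{q-1},$$

*and, for all $b\in\mathbb R^n$,*

$$b^\top Hb\ge q(q-1)\sum_a\lambda_a^q\,\hat b_a^2,\qquad\hat b_a\triangleq\sum_ib_ie_a(i)^2.$$

## C PROOF OF THEOREMS

### C.1 Proof of Theorem 1

Consider logits modulo constants, with the norm $\operatorname{osc}u=\max u-\min u$. Equilibria are the fixed points of $\mathcal T\theta=\log\pi_{\rm KL}+r(\cdot\mid\pi_\theta)/\tau$. A direction $u$ with $\operatorname{osc}u\le1$ may be taken to have values in $[0,1]$. Writing $a=\mathbb E_{\pi_\theta}u$, we have

$$\frac d{dt}r(y\mid\pi_{\theta+tu})\Big|_{t=0}=\mathbb E\Big[R(y\mid\boldsymbol z)\sum_{i=1}^N(u(z_i)-a)\Big].$$

Since $|R(y\mid\boldsymbol z)-R(y'\mid\boldsymbol z)|\le1$, the oscillation of this expression in $y$ is at most $\mathbb E|\sum_i(u(z_i)-a)|$. Given $\boldsymbol z$, draw independent Bernoulli variables with means $u(z_i)$. Their sum is unconditionally ${\rm Bin}(N,a)$, so Jensen's inequality bounds the oscillation by $\mu_N$. Thus $\mathcal T$ is $(\mu_N/\tau)$-Lipschitz, which proves the contraction and $\tau_c(R)\le\mu_N$.

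For equality, let $a\in(0,1)$ attain $\mu_N$. Take $\mathcal Y=\{0,1\}$ and

$$R(1\mid\boldsymbol z)=\mathbf 1\Big\{\sum_iz_i>Na\Big\}=1-R(0\mid\boldsymbol z).$$

Choose the anchor so that $\pi(1)=a$ is an equilibrium. In the coordinate $\operatorname{logit}\pi(1)$, the map $\mathcal T$ is bounded and continuous, and has derivative $\mu_N/\tau$ at this fixed point. For $\tau<\mu_N$, it therefore has another fixed point on each side.

Finally, $\mathbb E|{\rm Bin}(N,a)-Na|\le\sqrt{Na(1-a)}$. By the central limit theorem and uniform integrability, the ratio of the two sides tends to $\sqrt{2/\pi}$, uniformly on compact subsets of $(0,1)$. Both estimates of $\mu_N$ follow. ■

### C.2 Proof of Theorem 2

We use four propositions, proved in Appendix D.

**Proposition 1** *In each case of Theorem 2, the stated expression is a lower bound on $\tau_q(N)$.*

**Proposition 2** *For $q=1$, $Q\le(\ell-\log\ell)/e+O(1)$.*

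**Proposition 3** *For $q<1$, $Q\le q^{1/(1-q)}/(1-q)+o(1)$.*

**Proposition 4** *For $q>1$, $Q\le(c_q+o(1))n^{1-1/q}$.*

By Lemma 1, Propositions 2–4 give upper bounds matching Proposition 1. The maximum defining $c_q$ exists and is positive, because its objective is positive for large $w$ and tends to zero at both ends. ■

### C.3 Proof of Corollary 1

Fix $\boldsymbol z$. By Lemma 2, the values of $T$ on the samples $(y,\boldsymbol z)$ lie in a subinterval of $[0,\infty)$ of length $1+\ell$. On this interval $|\phi'|\le1$. Hence $r(y\mid\pi)-r(y'\mid\pi)\le1+\ell$ for the reward $R$. By (1), the change in log-odds is at most $\delta(1+\ell)/\tau\le(1+\ell)/\tau_1(N)=e+o(1)$. ■

### C.4 Proof of Theorem 3

By symmetry, the flow stays in the family $\pi_a$, where

$$\frac d{dt}\operatorname{logit}a=g(a)\triangleq r(0\mid\pi_a)-r(1\mid\pi_a)-\tau(\operatorname{logit}a-\operatorname{logit}a_0).$$

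The zeros of $g$ are equilibria. As $M\to\infty$, the reward difference tends to $\mathbb E[v(B+1)-v(B)]$ with $B\sim{\rm Bin}(N,a)$. Here

$$v'(t)=-(1+\log t)e^{-t\log t/n}.$$

For $a\ge\ell^{-2}$, Chernoff's bound gives $B\in[na/2,2na]$ outside an event of probability $o(1/n)$. That event is negligible since $1\le v\le n$. The limiting reward difference is therefore $o(1)$ for fixed $a$, and $-(1+o(1))\ell$ for $a=\ell^{-2}$. At the latter point, the logit term is only $O(\log\ell)$.

For large $N$, and then large $M$, we obtain

$$g(0^+)=+\infty,\qquad g(\ell^{-2})<0,\qquad g(a_0-\epsilon)>0,\qquad g(a_0+\epsilon)<0.$$

These signs give three zeros. The scalar flow from $a_0$ is monotone and cannot leave $(a_0-\epsilon,a_0+\epsilon)$, so it converges to a zero in that interval. ■

## D PROOF OF PROPOSITIONS

### D.1 Proof of Proposition 1

We apply (2) with $t_0=na$ at least a fixed positive power of $n$. By Chernoff's bound, $|B-t_0|\le t_0^{2/3}$ except with probability smaller than every power of $1/n$. The second difference in (2) is bounded by $2n$, so the exceptional event is negligible. On the remaining event, the second difference is an average of $v''$ over $[B,B+2]$.

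**Case $q=1$.** Take $a=1/\ell$. We have

$$nv''(t)=e^{-t\log t/n}\big[(1+\log t)^2-n/t\big].$$

In the relevant range, $\log t=\ell-\log\ell+o(1)$ and $t\log t/n=1-(\log\ell)/\ell+o(1/\ell)$. The bound (2) becomes

$$\frac{1+O(1/\ell)}{e\ell}\Big(1+\frac{\log\ell}\ell\Big)\big(\ell^2-2\ell\log\ell+O(\ell)\big)=\frac{\ell-\log\ell}e+O(1).$$

**Case $q\ne1$.** With $p=1/(1-q)$ and $m=1+(t^q-t)/n$,

$$v''(t)=\frac q{(1-q)^2}\,\frac{(qt^{q-1}-1)^2}n\,m^{p-2}-q\,t^{q-2}m^{p-1}.$$

For $q<1$, take $a=1-q$. Then $m\to q$ and $nv''\to q^{p-1}/(1-q)^2$, so the bound tends to $q^p/(1-q)$.

For $q>1$, take $t_0=(nw)^{1/q}$, where $w$ attains $c_q$. Then $m\to1+w$ and $Na(1-a)\sim t_0$, so the bound is $(c_q+o(1))n^{1-1/q}$. ■

### D.2 Proof of Proposition 2

**Reduction to first differences.** Put

$$T_0=T(G_{-12}),\quad u_1=T(G_{-2})-T_0,\quad u_2=T(G_{-1})-T_0,\quad k=\partial_{12}T,\quad d_i=\partial_iT.$$

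These quantities are nonnegative by Lemmas 2 and 3, and $d_i=u_i+k$ for $i=1,2$. We have

$$\partial_{12}V_1=\int_0^{u_1}\!\!\int_0^{u_2}\phi''(T_0+s+t)\,dt\,ds+\int_0^k\phi'(T_0+u_1+u_2+t)\,dt.\tag{4}$$

Since $\phi''$ is positive and decreasing, this equals $\phi'(T_0)k+\mathcal E$, where

$$0\le\mathcal E\le\phi''(T_0)\big[u_1u_2+k(u_1+u_2+k)\big]=\phi''(T_0)\,d_1d_2.$$

The factor $\phi'(T_0)$ is negative and does not depend on $z_1,z_2$. By Lemma 3(a), the term $\phi'(T_0)k$ contributes at most zero to (3).

Let $m=T/n$. Lemma 2 gives $T-T_0\le2(1+\ell)$, so $\phi''(T_0)\le(1+O(\ell/n))e^{-m}/n$. Exchangeability and Cauchy–Schwarz now yield

$$Q\le\frac{1+O(\ell/n)}{n^2}\,\mathbb E\Big[e^{-m}\Big(\sum_i|h_i|d_i\Big)^2\Big]\le(1+O(\ell/n))\sup_G\frac{e^{-m}}n\sum_id_i^2.\tag{5}$$

**A spectral bound.** Apply Lemma 2 and Jensen's inequality with the weights $\lambda_ae_a(i)^2$. Summing over $i$ gives

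$$\sum_id_i^2\le\sum_a\lambda_a(1+\log\lambda_a)^2.$$

Let $\psi(\lambda)=\lambda\log\lambda-\lambda+1\ge0$, so that $\sum_a\psi(\lambda_a)=nm$. We claim that

$$\lambda\log^2\lambda\le\big(2+\max(\log\lambda,0)\big)\psi(\lambda).$$

Put $t=\log\lambda$. For $t\le0$, the claim is $e^{-t}-1+t\ge t^2/2$. For $t\ge0$, it is $t-2+(2+t)e^{-t}\ge0$, whose left side vanishes at zero and is nondecreasing. Hence

$$\frac1n\sum_id_i^2\le1+4m+m\log\Lambda.$$

For large $n$, we also have $\log\Lambda\le\ell-\log\ell+2m$. This is immediate if $\Lambda\le n/\ell$. Otherwise $nm\ge\psi(\Lambda)\ge\Lambda\ell/2$, and we use $\log(2m)\le2m$.

The expression under the supremum in (5) is therefore at most

$$me^{-m}(\ell-\log\ell)+e^{-m}(1+4m+2m^2)\le\frac{\ell-\log\ell}e+O(1).\qquad■$$

### D.3 Proof of Proposition 3

Let $p=1/(1-q)>1$. Put

$$S_0=S(G_{-12}),\quad u_1=S(G_{-2})-S_0,\quad u_2=S(G_{-1})-S_0,\quad k=-\partial_{12}S.$$

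Since $u_i-k=\partial_iS$, Lemmas 2 and 3 give $0\le k\le u_i\le1$. Also $(n-2)^q\le S_0\le n$. In particular, $\phi''=(1+o(1))\phi''(S_0)$ on $[S_0,S_0+2]$. The expansion used in (4) gives

$$\partial_{12}V_q=-\phi'(S_0)k+\phi''(S_0)(u_1u_2+\mathcal E),$$

where

$$|\mathcal E|\le o(1)u_1u_2+2k(u_1+u_2)\le\min\{5u_1u_2,\ o(1)+4k\}.$$

The term $-\phi'(S_0)k$ contributes at most zero, by Lemma 3(a). With $m_0=S_0/n$, we obtain

$$Q\le\frac Nn\,p(p-1)\,\mathbb E\big[m_0^{p-2}h_1h_2(u_1u_2+\mathcal E)\big].\tag{6}$$

Write $G'=G_{-2}$, $m=S(G')/N$ and $d_i=\partial_iS(G')$. Then $u_1=d_1$ and $m_0/m=1+o(1)$. By Lemma 3(a), each first difference of $S$ decreases when further indices are added. Adding the indices one at a time and telescoping gives

$$\frac1N\sum_id_i\le m.\tag{7}$$

**Small scores.** Fix $\eta\in(0,1)$. Conditionally on $z_3,\dots,z_n$, Cauchy–Schwarz bounds the mean of $|h_1h_2|u_1u_2$ by the mean of $u_1^2\le u_1$. For large $n$, the event $m_0<\eta$ thus contributes at most

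$$6\,\mathbb E[m_0^{p-2}u_1;\,m_0<\eta]\le12\,\mathbb E[m^{p-2}d_1;\,m<2\eta]\le12(2\eta)^{p-1}$$

to the expectation in (6). The last step uses exchangeability and (7).

**Other scores.** On $m_0\ge\eta$, the term $\mathcal E$ contributes at most $\eta^{-1}\|\mathcal E\|_{L^2}$. This is $o(1)$, by Lemma 3(b) and $k^2\le k$.

The conditional mean of $h_1h_2u_1u_2$ is at most the conditional variance of $u_1$. Define $c(m)=\min(m,1/2)$ if $q<1/2$, and $c(m)=q$ otherwise. We bound the variance by the second moment about $c(m_0)$, and then replace $m_0$ by $m$ at a cost of $o(1)$. By exchangeability, the remaining contribution is at most $\mathbb EW+o(1)$, where

$$W=m^{p-2}\,\frac1N\sum_i(d_i-c(m))^2.$$

We claim that $W\le q^{p-1}(1-q)$.

Suppose $q<1/2$, so that $p<2$. Write $c=c(m)$. Using $d_i^2\le d_i$, (7) and $c\le m$, we get

$$W\le m^{p-2}\big[(1-2c)m+c^2\big]=m^{p-2}c(1-c)\le c^{p-1}(1-c).$$

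The last expression is maximized at $c=(p-1)/p=q$.

Suppose $q\ge1/2$. Checking $d\le q$ and $d\ge q$ separately shows that

$$2qd-d^2\ge(2q-1)\min(1,d/q)\qquad(0\le d\le1).$$

Jensen's inequality and Lemma 2 give $(G'^q)_{ii}\le\min(1,d_i/q)$, and these diagonal entries average to $m$. Therefore

$$W\le m^{p-2}\big[q^2-(2q-1)m\big].$$

Differentiation shows that the right side is maximized at $m=q$; it is constant when $q=1/2$. This proves the claim.

Let $n\to\infty$ and then $\eta\to0$ in (6). The resulting bound is $p(p-1)q^{p-1}(1-q)=q^p/(1-q)$. ■

### D.4 Proof of Proposition 4

By (3), it suffices to bound $\sum_{i\ne j}b_ib_j\partial_{ij}V_q$ for every $G$ and every unit vector $b$. Put

$$s=\frac1{q-1},\qquad S=n(1+w),\qquad\sigma=S^{1-1/q},\qquad d_i=\partial_iS.$$

Then $w\ge0$, $\Lambda^{q-1}\le\sigma$, $\Lambda^{q-1-\varepsilon}=o(\sigma)$ and $\sigma=o(S)$.

By Lemmas 2 and 4, $d_i$ and $K_{ij}$ are $O(\sigma)$. Since $S(G_{-ij})=S-d_i-d_j+K_{ij}$ and $\phi$ is a power function, expanding as in (4) gives

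$$\partial_{ij}V_q=(1+o(1))\,\phi''(S)\,d_id_j+(1+o(1))\,\phi'(S)\,K_{ij}.$$

Here $\phi'(S)=-s(1+w)^{-s-1}$ and $\phi''(S)=(s+1)|\phi'(S)|/S$.

We have $0\le d_i\le\gamma_i\le q\sigma$ and $\sum_i\gamma_i=qS$. Hence $\|d\|^2\le\|\gamma\|^2\le q^2S\sigma$, and Lemma 4 gives $\|d-\gamma\|^2=o(S\sigma)$. Add the nonnegative diagonal terms $\phi''(S)b_i^2d_i^2$ and use Lemma 4 again:

$$\sum_{i\ne j}b_ib_j\partial_{ij}V_q\le|\phi'(S)|\Big[\frac{s+1}S(b\cdot\gamma)^2-b^\top Hb+o(\sigma)\Big].\tag{8}$$

Let $\xi=\sum_a\lambda_a^q\hat b_a^2$, so that $b^\top Hb\ge q(q-1)\xi$. Jensen's inequality gives

$$\sum_a\lambda_a\hat b_a^2\le\sum_ib_i^2G_{ii}=1,$$

and thus $\xi\le\Lambda^{q-1}$.

The nonnegative numbers $\lambda_a^q-1-q(\lambda_a-1)$ sum to $nw$. Consequently

$$\sum_{\lambda_a>\ell}\lambda_a^q\le(1+o(1))nw,\qquad\xi\le(nw)^{1-1/q}+o(\sigma).$$

Split $b\cdot\gamma=q\sum_a\lambda_a^q\hat b_a$ at $\lambda_a=\ell$, and apply Cauchy–Schwarz to each part:

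$$|b\cdot\gamma|\le q\sqrt{(1+o(1))nw\,\xi}+q\,\ell^{q-1}\sqrt n.$$

It follows that $(b\cdot\gamma)^2\le q^2nw\,\xi+o(S\sigma)$. Since $|\phi'(S)|\sigma\le s\,n^{1-1/q}$, the right side of (8) is at most

$$\frac{\xi}{(1+w)^{q/(q-1)}}\Big(\frac{q^3}{(q-1)^2}\cdot\frac w{1+w}-q\Big)+o(n^{1-1/q}).$$

If the parenthesis is negative, discard the first term. Otherwise insert the bound on $\xi$. In both cases the result is at most $(c_q+o(1))n^{1-1/q}$. ■

## E PROOF OF LEMMAS

### E.1 Proof of Lemma 1

Define

$$\Psi(\pi)=\frac1n\,\mathbb E_{\pi^{\otimes n}}D-\tau\,{\rm KL}(\pi\,\|\,\pi_{\rm KL}).$$

By symmetry of $D$, the interior critical points of $\Psi$ on the simplex are exactly the solutions of (1). Along the line $\pi(1+th)$, the second derivative at $t=0$ is $Q(\pi,h)-\tau\,\mathbb E_\pi h^2$. If $\tau>\sup Q$, then $\Psi$ is strictly concave and the equilibrium is unique.

If $\tau<Q(\pi,h)$ for some admissible pair, choose $\pi_{\rm KL}\propto\pi e^{-r(\cdot\mid\pi)/\tau}$. Then $\pi$ is an equilibrium but not a local maximum. A global maximum of $\Psi$ is interior, because entropy has infinite inward slope at the boundary. It is therefore a second equilibrium. ■

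### E.2 Proof of Lemma 2

Let $f(\lambda)$ be $-\lambda^q$, $\lambda^q$ or $\lambda\log\lambda$, according to the case. Then $f$ is convex with $f(0)=0$, so $\operatorname{tr}f$ is convex on positive semidefinite matrices.

The matrix $1\oplus G_{-i}$ is the average of $G$ and its conjugate by the sign flip in coordinate $i$. Hence $\partial_i\operatorname{tr}f\ge f(1)$.

Next let $\Sigma=\sum_jx_jx_j^\top$, restricted to its range. The function $\chi(t)=\operatorname{tr}f(\Sigma+tx_ix_i^\top)$ is convex for $t\ge-1$. Thus

$$\partial_i\operatorname{tr}f=\chi(0)-\chi(-1)\le\chi'(0)=x_i^\top f'(\Sigma)x_i=\sum_{\lambda_a>0}\lambda_ae_a(i)^2f'(\lambda_a)\le f'(\Lambda).$$

Substituting the three choices of $f$ proves the lemma. ■

### E.3 Proof of Lemma 3

For $r>0$, put $F_r(G)=\log\det(I+G/r)$ and $L_{ij}=-\partial_{ij}F_r$. We use the scalar identities

$$\lambda^q=\frac{q\sin\pi q}\pi\int_0^\infty\log(1+\lambda/r)\,r^{q-1}\,dr\qquad(0<q<1),\tag{9}$$

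$$\lambda\log\lambda=\int_0^\infty\big[\lambda\log(1+1/r)-\log(1+\lambda/r)\big]\,dr.$$

Since $\partial_{12}\operatorname{tr}G=0$, both $-\partial_{12}S$ and $\partial_{12}T$ are positive mixtures of $L_{12}$.

**(a)** Let $A=rI+\sum_{i\ge3}x_ix_i^\top$ and $\tilde x=A^{-1/2}x/\sqrt{1+x^\top A^{-1}x}$. The matrix determinant lemma gives

$$L_{12}=-\log\big(1-\langle\tilde x_1,\tilde x_2\rangle^2\big)=\sum_{k\ge1}\frac{\langle\tilde x_1,\tilde x_2\rangle^{2k}}k.$$

Each term is nonnegative, and is a positive semidefinite kernel by the Schur product theorem.

**(b)** Let $P=G(G+rI)^{-1}$, so that $I-P=(I+G/r)^{-1}$. Jacobi's complementary minor identity gives

$$\partial_iF_r=-\log(1-P_{ii}),\qquad L_{ij}=-\log\Big(1-\frac{P_{ij}^2}{(1-P_{ii})(1-P_{jj})}\Big).\tag{10}$$

By Jensen's inequality, $0\le P_{ii}\le1/(1+r)$. Thus $0\le\partial_iF_r\le\log(1+1/r)$. Since $L_{ij}=\partial_iF_r(G_{-j})-\partial_iF_r(G)$, we also have $L_{ij}\le\log(1+1/r)$.

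Let $\Gamma$ be $I-P$ symmetrically rescaled to have unit diagonal. Then $0\preceq\Gamma\preceq(1+1/r)I$, so $\sum_j\Gamma_{ij}^2\le1+1/r$. By (10), $\Gamma_{ij}^2=1-e^{-L_{ij}}$ for $i\ne j$. The inequality $L\le(1+L)(1-e^{-L})$ now yields

$$\sum_{j\ne i}L_{ij}\le\beta(r)\triangleq(1+1/r)\big(1+\log(1+1/r)\big).\tag{11}$$

By exchangeability, $\mathbb EL_{12}\le\min\{\log(1+1/r),\,\beta(r)/N\}$. Integrating as in (9) and applying dominated convergence proves (b). ■

### E.4 Proof of Lemma 4

**An integral representation.** Put $\rho=8\Lambda$. For $0\le\lambda<\rho$,

$$\lambda^q=\frac{q\sin\pi q}\pi\int_0^\rho\log\Big(1+\frac\lambda r\Big)r^{q-1}dr-\frac{q\rho^q}{2\pi}\int_{-\pi}^\pi e^{\mathrm iq\theta}\log\Big(1-\frac{\lambda e^{-\mathrm i\theta}}\rho\Big)d\theta.\tag{12}$$

Indeed, for $0<q<1$, both the circle term with its sign and the part of (9) with $r>\rho$ expand as

$$\sum_{k\ge1}\frac qk\,\rho^{q-k}\lambda^k\,\frac{\sin\pi(q-k)}{\pi(q-k)}.$$

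Both sides of (12) are analytic in $\operatorname{Re}q>0$, so the identity extends to all $q>0$.

Write (12) as $\lambda^q=\int\log(1+\lambda/\zeta)\,\nu(d\zeta)$. The complex measure $\nu$ has density of modulus at most $qr^{q-1}$ on $(0,\rho)$, and total variation $q\rho^q$ on the circle $|\zeta|=\rho$.

Define $F_\zeta=\operatorname{tr}\log(I+G/\zeta)$, and define $P$ and $L$ as before with $\zeta$ in place of $r$. Set $L_{ii}=0$. Principal submatrices have spectrum in $[0,\Lambda]$, so

$$\partial_iS=\int\partial_iF_\zeta\,d\nu,\qquad K=-\int L\,d\nu.$$

**The matrix $H$.** Differentiating (12) gives $\int(\lambda+\zeta)^{-1}d\nu=q\lambda^{q-1}$ for $0<\lambda<\rho$. Hence $\gamma_i=\int P_{ii}\,d\nu$. Define $H=-\int P\circ P\,d\nu$, where $\circ$ is the entrywise product. Partial fractions give

$$b^\top Hb=q\sum_{\lambda_a,\lambda_{a'}>0}\lambda_a\lambda_{a'}\,\frac{\lambda_a^{q-1}-\lambda_{a'}^{q-1}}{\lambda_a-\lambda_{a'}}\Big(\sum_ib_ie_a(i)e_{a'}(i)\Big)^2,$$

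with the quotient read as a derivative at equal eigenvalues. Thus $H$ is real and every term is nonnegative. Keeping the terms with $a=a'$ proves the lower bound on $b^\top Hb$.

**Small $\zeta$.** For $\zeta=r\in(0,8)$, we have $|\partial_iF_r-P_{ii}|\le\log(1+1/r)$ and $\|P\circ P\|_\infty\le1$. Also $\|L\|_\infty\le\beta(r)$, by (11). Since $q>1$, these bounds are integrable against $r^{q-1}dr$ on $(0,8)$. This range contributes at most $C$ to each estimate.

**Large $\zeta$.** On the rest of the support of $\nu$, we have $|\zeta|\ge8$ and

$$|\lambda/(\lambda+\zeta)|\le\min(1,2\lambda/|\zeta|)\qquad(0\le\lambda\le\Lambda).$$

The spectral decomposition and $G_{ii}=1$ then give

$$|P_{ij}|\le\frac2{|\zeta|}\le\frac14,\qquad\sum_j|P_{ij}|^2\le\frac2{|\zeta|}.$$

The identities (10) remain valid for $|\zeta|\ge\rho$: their two sides are analytic there, have equal exponentials, and vanish at infinity. Expanding the logarithms yields

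$$|\partial_iF_\zeta-P_{ii}|\le\frac C{|\zeta|^2},\qquad|L_{ij}-P_{ij}^2|\le\frac{C|P_{ij}|^2}{|\zeta|}\quad(i\ne j).$$

Together with $|P_{ii}|^2\le4|\zeta|^{-2}$, this gives $\|L-P\circ P\|_\infty\le C|\zeta|^{-2}$. Integrating over both ranges,

$$\max_i|\partial_iS-\gamma_i|+\|K-H\|_\infty\le C\Big(1+\int_8^\rho r^{q-3}dr+\rho^{q-2}\Big)\le C\Lambda^{q-1-\varepsilon}.$$

In the same way, $\|P\circ P\|_\infty\le2/|\zeta|$ gives $\|H\|_\infty\le C\Lambda^{q-1}$. The bound on $\|K\|_\infty$ follows by the triangle inequality. ■
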